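# Distributed Linear Model Clustering with a Constant Number of Samples per Node: A Tree-Tour Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of the $K$ nodes of a network holds $n$ samples from a $d$-dimensional linear model, and the nodes form $S$ connected clusters with common coefficients. We determine how small $n$ can be. At a fixed signal-to-noise ratio, $n=O(\log(\Delta/\gamma))$ samples suffice to cluster all but a $\gamma$ fraction of the nodes, where $\Delta$ is the average degree. This number does not depend on $d$, $S$ or $K$. The covariate distributions may be unknown and the clusters may have any shape. The algorithm needs a polynomially large network, and its computation and communication costs are $K$ times a polynomial in the other parameters. We prove a matching lower bound, which also shows that $\Omega(\log S)$ samples are necessary if the network is ignored. A second algorithm estimates the coefficients without any separation between the clusters.

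## 1 Introduction

We study linear model clustering over a network of $K$ nodes. Node $v$ stores $n$ independent pairs $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ with
$$y=\langle \mathbf w_v,\mathbf x\rangle+\varepsilon. \tag{1}$$
The network is divided into at most $S$ unknown connected clusters, and $\mathbf w_v$ is constant on each of them. Every node has to learn its cluster and its coefficient by exchanging messages along the edges.

The problem arises in sensor networks, spatial regression and federated learning. In these applications nodes are plentiful and local data are scarce, which is the reason for pooling.

Zhang, Liu and Zhu (2019) asked whether strong statistical guarantees are compatible with $\Theta(K)$ computation and communication. They build a minimum spanning tree from local least squares estimates and run an adaptive fused lasso on it. Their method requires $n\ge d$, and their theory lets $n\to\infty$ on a fixed network. In that regime each node can already estimate its own coefficient consistently.

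When $n\ll d$, the problem becomes circular. Pooling requires a tree that respects the clusters, and finding such a tree requires pooled estimates. This leads to the question studied here:

*If the clusters are only known to be connected, how few samples per node suffice for an efficient algorithm with cost linear in $K$?*

The answer is the logarithm of the average degree $\Delta$. On planar networks, grids and bounded-degree expanders, a constant number of samples is therefore enough, however large $d$ and $S$ are. Our results are as follows.

- *Cluster recovery (Theorem 1).* Let the coefficients be $\delta$-separated, with noise level $\sigma$ and known error variances. Then $n=O((1+\sigma/\delta)^4\log(\Delta/\gamma))$ samples suffice to cluster all but a $\gamma$ fraction of the nodes. The required network size and the average cost per node are polynomials of fixed degree.
- *Estimation without separation (Theorem 2).* With unknown variances and arbitrary coefficients, $n=O(\eta^{-1}\log(\Delta/\eta))$ samples give truncated mean squared error $O(\eta\sigma^2)$. The algorithm is polynomial for each fixed $\eta$.
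- *Optimality (Theorem 3).* On some networks of average degree $\Delta$, cluster recovery needs $n=\Omega((1+\sigma^2/\delta^2)\log(\Delta/\gamma))$, and estimation needs $n=\Omega(\eta^{-1}\log\Delta)$. A method that ignores the network needs $n=\Omega(\log S)$.

All proofs are in the supplementary material at the end of the paper.

## 2 Related work

Fusion penalties for regression coefficients were developed by Hallac et al. (2015), Tang and Song (2016), Ma and Huang (2017) and Li and Sang (2019), among others. Guarantees with few samples per node, such as those of Jung and Tran (2019), impose compatibility conditions on the cluster boundaries. For scalar signals, Padilla et al. (2018) and Fan and Guan (2018) bound the risk through the number of edges between clusters. We assume nothing about the boundaries, and almost every edge may join two different clusters.

Without a network, (1) is mixed linear regression from batches. Kong et al. (2020a) give a polynomial-time algorithm that needs some batches of size $\tilde\Omega(\sqrt S)$. Jain et al. (2023) extend it to unknown heavy-tailed designs. Kong et al. (2020b) reach batch size $O(\log S)$ in quasi-polynomial time. For single samples with standard Gaussian covariates, Diakonikolas and Kane (2025) and Cao et al. (2026) give efficient density estimators, and the latter also recover noiseless coefficients. By Theorem 3, no method that ignores the network can label the nodes from $o(\log S)$ samples in our model.

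The closest work is Zhang et al. (2019), from which we take the model and the idea of exploiting a spanning tree of each cluster. Our work differs in three ways: 1) we form no local estimates, so $n$ can be far below $d$; 2) we never construct the trees, and instead sample short pieces of their tours; 3) our bounds are non-asymptotic and come with lower bounds. We do not prove exact recovery, which is impossible with bounded $n$, or asymptotic normality.

Several tools are borrowed.

- Linearizing a tree by a tour was used for denoising by Padilla et al. (2018).
- Clipped gradients are used as in Jain et al. (2023).
- Our tensor compression is a variant of the implicit moment method of Liu and Li (2022) and Diakonikolas and Kane (2025); see also Oseledets (2011). It uses a trace bound in place of a rank bound, as Jain et al. (2023) and Bakshi et al. (2025) do in other settings.
- The prediction bound is the chain rule argument of Barron (1987).
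- Theorem 2 combines threshold greedy selection (Badanidiyuru and Vondrák, 2014) with a description-length bound (Barron and Cover, 1991).

## 3 Model and problem statement

Let $G=(V,E)$ be a connected graph with $K\ge2$ nodes and average degree $\Delta=2|E|/K\geq 1$.

**Assumption 1.** There are at most $S$ clusters, where $S\ge2$. Each induces a connected subgraph of $G$, and $\|\mathbf w_v\|\le R$ for all $v$.

**Assumption 2.** All samples are independent, and those at the same node are identically distributed. There are $\kappa\in(0,1]$ and $\sigma>0$ such that, at every node:

i) $\mathbb E\mathbf x=0$, and every unit vector $\mathbf e$ satisfies $\mathbb E\langle\mathbf x,\mathbf e\rangle^2\ge\kappa$ and $\mathbb E\langle\mathbf x,\mathbf e\rangle^4\le1$;

ii) $\varepsilon$ is independent of $\mathbf x$, and $\mathbb Ee^{\lambda\varepsilon}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

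These distributions are unknown and may vary from node to node, even within a cluster. Note that $\mathbb E\mathbf x\mathbf x^\top\preceq\mathbf I$. For noiseless data, $\sigma$ can be any positive number.

The algorithms know $K,\Delta,S,R,\kappa$ and $\sigma$. Their *cost* is the number of real arithmetic operations plus the number of scalars sent across edges. Random sampling and symmetric eigendecomposition are treated as polynomial-cost primitives. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$.

Given an accuracy $r_0>0$ and a tolerance $\gamma\in(0,1/4]$, enlarge $R$ if necessary so that $R\ge2r_0$, and set
$$J=\lceil\log_2(R/r_0)\rceil,\qquad B=\lceil\Delta/\gamma\rceil,\qquad Q=\lceil\Delta SJ/\gamma\rceil. \tag{2}$$
Let $L$ be the smallest of $4,16,64,\dots$ with $B^L\ge Q$. Then
$$4\le B\le Q\le B^L\le Q^4,\qquad Q\ge8,\qquad L+1\le Q. \tag{3}$$

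**Remark 1.** The quantity $\log B$ will determine the local sample size, while $Q$ will determine the network size and the cost. By (3), $L$ nodes with $\log B$ samples each hold at least $\log Q$ samples together. The same inequality shows that $B^{O(L)}$ choices can be enumerated in polynomial time.

## 4 Problem reformulation: a tree-tour approach

We need a small family of node sets, fixed in advance, of which many lie inside a single cluster. To obtain a bound in terms of the average degree, we describe a walk by its turns.

Each node orders its neighbors cyclically. An *arc* is a directed edge. For an integer $q\ge1$, let $F_q$ send the arc $(u,v)$ to $(v,v')$, where $v'$ comes $q$ places after $u$ in the order at $v$. Each $F_q$ is a permutation of the $\Delta K$ arcs.

A *walk* $W$ of length $j$ consists of an arc $a_0$ and turns $q_1,\dots,q_j\ge1$. Put $a_i=F_{q_i}(a_{i-1})$, and let $V(W)$ be the set of tails of $a_0,\dots,a_j$. The walk starts at the tail of $a_0$. It is *admissible* if $q_1+\dots+q_i\le Bi$ for every $i\le j$. The number of admissible turn sequences of length $j$ is at most
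$$\binom{Bj}{j}\le(eB)^j\le B^{2j}. \tag{4}$$

Call a node *light* if its degree is at most $BL$. To draw a *batch*, choose an admissible walk of length $L$ uniformly and take its first $L/2$ distinct light nodes. If it has fewer, the batch is *void*.

**Lemma 1.** *Suppose that Assumption 1 holds and $K\ge Q^2$. There is a set of* regular *nodes, containing all but $6\gamma K$ nodes, with the following properties. Call a cluster* visible *if it contains a regular node.*

*i) Each regular node starts an admissible walk of length $L$ inside its cluster whose prefix of length $j$ visits at least $j/2+1$ nodes, for every $j\le L$.*

*ii) The regular nodes are covered by at most $3K/L$ admissible walks of length $L$, each inside one visible cluster.*

*iii) For each visible cluster, a batch is non-void and lies in that cluster with probability at least $Q^{-9}$.*

*iv) Two independent batches share a node with probability at most $Q^4/K$.*

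**Remark 2.** Lemma 1 does not reduce the problem to an ordinary mixture. Almost all batches may straddle several clusters, and they can show $S^{L/2}$ different label sequences. This number is superpolynomial in $S$ when $\Delta$ and $\gamma$ are fixed. The next section extracts the rare pure batches' coefficients without identifying those batches.

## 5 Coefficient search: a simulated-prediction approach

We first find a short list that contains an approximation to the coefficient of every visible cluster. This stage uses only the first $\lfloor n/2\rfloor$ samples of each node.

The idea is to attach a probability law on artificial Gaussian-like sequences to each batch. The mixture of these laws over all batches can be learned in compressed form. Its Bayes predictor must predict well on sequences that come from a pure batch, and good predictions reveal the gradient for that cluster. A sequence of pure Gaussian noise has the same effect with inverse polynomial probability.

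**Lemma 2.** *Let $\alpha\in(0,1/2]$, $\rho,\beta\in(0,1]$ and $t=\lceil40\rho^{-2}\log(1/\alpha)\rceil$. Suppose an observation consists of vectors $\mathbf X_{j,i}\in\mathbb R^d$, for $j\le t$ and $i\le4$, that are independent given a latent variable $\omega$ and satisfy*
$$\mathbb E[\mathbf X_{j,i}\mid\omega]=\mathbf m_j(\omega),\qquad \mathbb E[\mathbf X_{j,i}\mathbf X_{j,i}^\top\mid\omega]\preceq\mathbf I/4 .$$
*There is a randomized algorithm that uses $(d2^t)^{C}$ independent observations and operations and returns a vector $\hat{\mathbf m}$ with the following property. For every closed convex set $\mathcal K\subseteq\{\|\mathbf m\|\le\beta\}$ with $\mathbb P(\mathbf m_1,\dots,\mathbf m_t\in\mathcal K)\ge\alpha$,*
$$\mathbb P\big(\operatorname{dist}(\hat{\mathbf m},\mathcal K)\le\rho\big)\ge\tfrac18e^{-t\beta^2}.$$

We apply the lemma to gradients. Fix a point $\mathbf w$ and a radius $r$. Let $\tau=2(r+\sigma)/\kappa$, let $\psi$ be truncation to $[-\tau,\tau]$, and put
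$$\mathbf G=\psi(y-\langle\mathbf w,\mathbf x\rangle)\,\mathbf x .$$
There are two versions of the input vector $\mathbf X$, each with its own scale $\theta$.

*Plain version.* Use one sample, and set $\theta=2\tau$ and $\mathbf X=\mathbf G/\theta$.

*Screened version.* Here node $v$ knows its error variance $\sigma_v^2$. A *block* consists of
$$b=\lceil32\kappa^{-2}(1+2\sigma/r)^4\rceil$$
samples from one node. The block *accepts* $\mathbf w$ if its average of $(y-\langle\mathbf w,\mathbf x\rangle)^2$ is at most $\sigma_v^2+2r^2$. Use two blocks from the same node, and set $\theta=5r/\kappa$. If the first block accepts, $\mathbf X$ is the average of $\mathbf G/\theta$ over the second. Otherwise $\mathbf X=0$.

We also say that $\mathbf w$ *passes at radius $r$* on a set of nodes if more than half of their blocks accept it.

Define $\mathrm{Step}(\mathbf w,r)=\mathbf w+\theta\hat{\mathbf m}$, where $\hat{\mathbf m}$ comes from Lemma 2 with
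$$\alpha=Q^{-9},\qquad\rho=\kappa r/(8\theta),\qquad\beta=2r/\theta .$$
Each observation is formed from a new batch. Its $4t$ vectors use disjoint samples, and the four with a common index $j$ come from the same node. A void batch gives zero vectors.

Let $c_0=\kappa^3/128$ and $A=c_0^{-1/2}$, and let $C_1$ be a sufficiently large integer depending on $\kappa$.

**Algorithm 1 (coefficient search).**

1. Set $\Lambda=\{0\}$ and $r=R$.
2. Repeat $J$ times:
   - From each member of $\Lambda$, run $Q^{C_1}$ independent chains. A chain applies Step successively with the radii $(1-\kappa/8)^ir$, $i=0,1,\dots$, that exceed $r/(2A)$.
   - Draw $2Q^{10}$ batches. Each selects the chain endpoint with the least residual sum of squares on that batch. Replace $\Lambda$ by the selected points, and halve $r$.
3. In the screened version, draw $2Q^{10}$ further batches. Keep the members of $\Lambda$ that pass at radius $r_0$ on at least one non-void batch.

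**Proposition 1.** *Let Assumptions 1 and 2 hold. For the plain version, suppose that*
$$n\ge C(1+\sigma/r_0)^2\log B,\qquad K\ge K_0:=d^CQ^{C(1+\sigma/r_0)^2}.$$
*For the screened version, suppose that*
$$n\ge C(1+\sigma/r_0)^4\log B,\qquad K\ge K_0:=(dQ)^C.$$
*Then Algorithm 1 has cost at most $K(nK_0)^C$ and returns at most $2Q^{10}$ vectors. With probability at least $1-2\gamma$:*

*i) the coefficient of every visible cluster is within $r_0$ of a member of $\Lambda$;*

*ii) in the screened version, every member of $\Lambda$ is within $2r_0/\sqrt\kappa$ of the coefficient of some cluster.*

## 6 Cluster assignment: a walk-based distributed approach

A node with $O(\log B)$ samples cannot choose among $S$ candidates, so the network has to be used a second time. This section uses only the second half of each node's samples.

### 6.1 Separated clusters

We shorten the list along walks, from the far end toward the starting node. A longer walk has more candidates to examine, and it has proportionally more data with which to examine them. Set $r_0=\kappa\delta/16$. All tests below are at radius $r_1=\sqrt\kappa\,\delta/8$.

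**Algorithm 2 (cluster assignment).**

1. Run the screened version of Algorithm 1. Thin $\Lambda$ to a maximal subset with pairwise distances above $\delta/2$, and broadcast it.
2. Set $\Lambda(W)=\Lambda$ for every admissible walk $W$ of length $L$.
3. For $j=L/4,L/16,\dots,1$ and every admissible walk $W$ of length $j$, build $\Lambda(W)$ as follows. For each admissible extension $W'$ of length $4j$ with $|V(W')\setminus V(W)|\ge j$, add the first member of $\Lambda(W')$, if any, that passes on $V(W')\setminus V(W)$.
4. Node $v$ takes the union of $\Lambda(W)$ over the admissible walks of length 1 that start at $v$. It outputs as $\hat{\mathbf w}_v$ the first member that passes on $\{v\}$. If there is none, it reports failure.

Call $v$ *correct* if it outputs a vector with $\|\hat{\mathbf w}_v-\mathbf w_v\|\le\delta/8$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that each node knows its error variance, and that the coefficients of distinct clusters are at least a known distance $\delta$ apart. If*
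$$n\ge C(1+\sigma/\delta)^4\log(\Delta/\gamma)\qquad\text{and}\qquad K\ge(dQ)^C,$$
*then the expected fraction of nodes that are not correct is at most $10\gamma$. Two correct nodes have the same output if and only if they are in the same cluster. The cost is at most $K(dnQ)^C$.*

### 6.2 Arbitrary coefficients and unknown variances

Now set $r_0=\sigma\sqrt\eta$ and $\gamma=\eta$. Put $h=22\log Q$ and $\lambda=(1+4/c_0)h$.

**Algorithm 3 (estimation).**

1. Run the plain version of Algorithm 1 and broadcast $\Lambda$. Initialize $\hat{\mathbf w}_v=0$.
2. For phases $i=1,\dots,\lceil\log_2(1/\eta)\rceil$:
   - Each node takes $n_i=\lceil2^i\log B\rceil$ unused samples. Let $\mathrm{RSS}_v(\mathbf w)$ be their residual sum of squares, and let $D_v(\mathbf w)=\min\{\mathrm{RSS}_v(\mathbf w)/(4\sigma^2),\,n_i\}$.
   - Scan once through all pairs $(W,\mathbf w)$, where $W$ is admissible of length $L$ and $\mathbf w\in\Lambda$. Accept the pair if
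   $$\sum_{v\in V(W)}\big(D_v(\hat{\mathbf w}_v)-D_v(\mathbf w)\big)_+>\lambda .$$
   On acceptance, every node with a positive summand sets $\hat{\mathbf w}_v=\mathbf w$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\eta\in(0,1/4]$. If $n\ge C\eta^{-1}\log(\Delta/\eta)$ and $K\ge d^CQ^{C/\eta}$, then*
$$\frac1K\sum_{v}\mathbb E\min\{\|\hat{\mathbf w}_v-\mathbf w_v\|^2,\sigma^2\}\le C\eta\sigma^2. \tag{5}$$
*The cost is at most $K(dn)^CQ^{C/\eta}$.*

## 7 Lower bounds

The next theorem holds for arbitrarily large networks and unlimited computation. It holds even if the set of coefficients and the sampling distributions are known.

**Theorem 3.** *Let $k\ge2$ and let $K$ be a multiple of $2k$. There is a connected graph on $K$ nodes, with all degrees between $k$ and $k+2$, on which the following hold for $S=d=k$ and $\kappa=1/2$.*

*i) Let $\gamma\le1/16$. Suppose that an estimator has $\|\hat{\mathbf w}_v-\mathbf w_v\|<\delta/2$ at all but an expected fraction $\gamma$ of the nodes, in every $\delta$-separated model satisfying Assumptions 1 and 2 with $R=\delta$. Then*
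$$n\ge c(1+\sigma^2/\delta^2)\log(k/\gamma).$$

*ii) For every estimator, the left side of (5) is at least $c\sigma^2\min\{1,(\log k)/n\}$ in some model satisfying Assumptions 1 and 2 with $R=\sigma$.*

*Both statements also hold on the complete graph.*

Theorem 1 therefore has the optimal worst-case dependence on $\Delta$ and $\gamma$ at every fixed signal-to-noise ratio, in the regime $S\ge\Delta$. Theorem 2 has the optimal local sample size when, in addition, $\Delta\ge1/\eta$ and $\eta$ is small. On the complete graph connectivity carries no information, and the bound there is $\Omega(\log S)$.

## 8 Conclusion

Connectivity of the clusters is enough to make the local sample size logarithmic in the average degree, at a cost linear in the number of nodes. Two gaps remain. Theorem 1 has the power $(\sigma/\delta)^4$ where the lower bound has $(\sigma/\delta)^2$, while Theorem 2 attains the right power with an exponent that grows with the accuracy. We do not know whether one algorithm can have both advantages. Our polynomials also have large degree, and the smallest network size that permits efficient recovery is open.

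## References

- A. Badanidiyuru and J. Vondrák (2014). Fast algorithms for maximizing submodular functions. *SODA*.
- A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang (2025). Learning the closest product state. *STOC*.
- A. Barron (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*.
- A. Barron and T. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
- Y. Cao, H. Qi and H. Wang (2026). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
- I. Diakonikolas and D. Kane (2025). Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*.
- Z. Fan and L. Guan (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.*
- D. Hallac, J. Leskovec and S. Boyd (2015). Network lasso: clustering and optimization in large graphs. *KDD*.
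- A. Jain, R. Sen, W. Kong, A. Das and A. Orlitsky (2023). Linear regression using heterogeneous data batches. arXiv:2309.01973.
- A. Jung and N. Tran (2019). Localized linear regression in networked data. arXiv:1903.11178.
- W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh (2020a). Meta-learning for mixed linear regression. *ICML*.
- W. Kong, R. Somani, S. Kakade and S. Oh (2020b). Robust meta-learning for mixed linear regression with small batches. *NeurIPS*.
- F. Li and H. Sang (2019). Spatial homogeneity pursuit of regression coefficients for large datasets. *JASA*.
- A. Liu and J. Li (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- S. Ma and J. Huang (2017). A concave pairwise fusion approach to subgroup analysis. *JASA*.
- I. Oseledets (2011). Tensor-train decomposition. *SIAM J. Sci. Comput.*
- O. H. M. Padilla, J. Sharpnack, J. Scott and R. Tibshirani (2018). The DFS fused lasso: linear-time denoising over general graphs. *JMLR*.
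- L. Tang and P. Song (2016). Fused lasso approach in regression coefficients clustering. *JMLR*.
- X. Zhang, J. Liu and Z. Zhu (2019). Distributed linear model clustering over networks: a tree-based fused-lasso ADMM approach. arXiv:1905.11549.

---

# Supplementary material

## A Proof of Lemma 1

Clusters with at most $L$ nodes contain at most $SL\le\gamma K$ nodes in total. In every other cluster $\mathcal C$, fix a rooted spanning tree. Its *tour* follows each tree arc $(u,v)$ by $(v,v')$, where $v'$ is the next tree neighbor after $u$ in the cyclic order at $v$. This is the usual contour tour, a single cycle through all $2(|\mathcal C|-1)$ tree arcs.

The turns made at $v$ add up to $\deg(v)$. Hence all turns of all tours add up to at most $\Delta K$.

Each tree arc starts a *tour walk* of length $L$. Its first $j$ arcs are distinct, so they cover a subtree with at least $j/2$ edges and $j/2+1$ nodes. We discard two kinds of starting arcs.

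First, discard those whose tour walk is not admissible. Each begins an interval of the tour with average turn above $B$. A minimal subfamily of these intervals with the same union covers each position at most twice. So at most $2\Delta K/B\le2\gamma K$ arcs are discarded.

Second, discard an arc if one of the first $L$ arcs of its tour walk lies on an edge whose child endpoint is not light. At most $\Delta K/(BL)$ nodes are not light. Each is the child endpoint of at most two arcs, so at most $2\gamma K$ further arcs are discarded.

Call the remaining tree arcs, and their tails, *good*. The tour walk of a good arc visits at least $L/2$ light nodes, namely the child endpoints of its edges. Declare a good node regular if its cluster has at least $\gamma K/S$ good nodes. The number of other nodes is at most $\gamma K+4\gamma K+\gamma K$, and i) holds.

For ii), scan the tour of a visible cluster once. Start a tour walk at each good arc that is not yet covered. This uses at most $2|\mathcal C|/L+1\le3|\mathcal C|/L$ walks.

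For iii), a visible cluster has at least $\gamma K/S$ good arcs. By (3) and (4), there are at most $\Delta KQ^8$ admissible walks of length $L$. The ratio is at least $Q^{-9}$.

For iv), the starting arc of a uniform admissible walk is uniform and independent of the turns. Each $F_q$ is a permutation, so every $a_i$ is uniform. A given light node is thus visited with probability at most $(L+1)BL/(\Delta K)\le Q^3/K$. Sum this over the at most $L/2$ nodes of the other batch. ∎

## B Proof of Lemma 2

### B.1 An artificial prediction problem

Let $\Gamma$ denote standard Gaussian measure. The hypothesis gives $\|\mathbf m_j\|\le1/2$. For $\|\mathbf m\|\le1/2$, put
$$f(\mathbf m,\mathbf g)=1+\langle\mathbf m,\mathbf g\rangle+\tfrac12\big(\langle\mathbf m,\mathbf g\rangle^2-\|\mathbf m\|^2\big).$$
Completing the square shows that $f\ge3/8$. For every unit vector $\mathbf e$, Gaussian moments give
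$$\mathbb E_\Gamma f=1,\qquad\mathbb E_\Gamma[\mathbf gf]=\mathbf m,\qquad\mathbb E_\Gamma[\langle\mathbf g,\mathbf e\rangle^2f]=1+\langle\mathbf m,\mathbf e\rangle^2\le\tfrac54,$$
$$\mathbb E_\Gamma f^2=1+\|\mathbf m\|^2+\tfrac12\|\mathbf m\|^4\le e^{\|\mathbf m\|^2}.$$

Let $P$ be the law of $(\mathbf g_1,\dots,\mathbf g_t)$ with $\Gamma$-density $\mathbb E_\omega\prod_jf(\mathbf m_j,\mathbf g_j)$. Under $P$, the mean of $\mathbf g_j$ given the past is $\boldsymbol\mu_j=\mathbf a_j/p_j$, where
$$(p_j,\mathbf a_j)=\mathbb E_\omega\Big[(1,\mathbf m_j)\prod_{i<j}f(\mathbf m_i,\mathbf g_i)\Big].$$
Here $p_j\ge(3/8)^t$ and $\|\boldsymbol\mu_j\|\le1/2$.

Define $P^*$ in the same way, with $\omega$ conditioned on $\mathbf m_1,\dots,\mathbf m_t\in\mathcal K$. Its conditional means lie in $\mathcal K$ by convexity. Also $P^*\le P/\alpha$, so $\mathrm{KL}(P^*\|P)\le\log(1/\alpha)$.

Let $\pi$ and $\pi'$ be two densities whose second moments are at most $5/4$ in every direction. By Cauchy–Schwarz,
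$$\Big(\int\langle\mathbf g,\mathbf e\rangle(\pi-\pi')\Big)^2\le\int\langle\mathbf g,\mathbf e\rangle^2(\sqrt\pi+\sqrt{\pi'})^2\int(\sqrt\pi-\sqrt{\pi'})^2\le5\,\mathrm{KL}(\pi\|\pi').$$
The conditional laws of $\mathbf g_j$ under $P$ and $P^*$ are mixtures of laws $f(\mathbf m,\cdot)\Gamma$, so this applies to them. The chain rule for relative entropy gives
$$\frac1t\sum_{j=1}^t\mathbb E_{P^*}\operatorname{dist}(\boldsymbol\mu_j,\mathcal K)^2\le\frac{5\log(1/\alpha)}t\le\frac{\rho^2}8 .$$

Choose $j$ uniformly. By Markov's inequality, $\operatorname{dist}(\boldsymbol\mu_j,\mathcal K)\le\rho/2$ with $P^*$-probability at least $1/2$. By Jensen's inequality, $\mathbb E_\Gamma(dP^*/d\Gamma)^2\le e^{t\beta^2}$. Another application of Cauchy–Schwarz yields
$$\mathbb P_{\Gamma,j}\big(\operatorname{dist}(\boldsymbol\mu_j,\mathcal K)\le\rho/2\big)\ge\tfrac14e^{-t\beta^2}. \tag{6}$$
It remains to approximate $\boldsymbol\mu_j$ at Gaussian inputs.

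### B.2 Learning the predictor

In dimension $d'=1+d+d^2$, define
$$\mathbf z_j=\Big(1,\mathbf m_j,\frac{\mathbf m_j\otimes\mathbf m_j}{\sqrt2}\Big),\qquad\boldsymbol\chi(\mathbf g)=\Big(1,\mathbf g,\frac{\mathbf g\otimes\mathbf g-\mathbf I}{\sqrt2}\Big).$$
Then $f(\mathbf m_j,\mathbf g)=\langle\mathbf z_j,\boldsymbol\chi(\mathbf g)\rangle$ and $\mathbb E_\Gamma\boldsymbol\chi\boldsymbol\chi^\top\preceq\mathbf I$. We estimate the tensor $\mathbf T=\mathbb E[\mathbf z_1\otimes\dots\otimes\mathbf z_t]$.

Put $\mathbf Z_j=(1,\mathbf X_{j,1},\mathbf X_{j,1}\otimes\mathbf X_{j,2}/\sqrt2)$, and define $\mathbf Z_j'$ likewise from $\mathbf X_{j,3}$ and $\mathbf X_{j,4}$. Given $\omega$, these $2t$ vectors are independent, and $\mathbf Z_j$ and $\mathbf Z_j'$ have mean $\mathbf z_j$. The three parts of $\mathbf Z_j$ have second moment matrices of norm at most $1$, $1/4$ and $1/32$. Hence $\mathbb E[\mathbf Z_j\mathbf Z_j^\top\mid\omega]\preceq2\mathbf I$ and $\|\mathbf z_j\|^2\le2$.

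Fix integers $D$ and $N$. Starting from $\mathbf U_0=1$, we construct maps $\mathbf U_j$ on $(\mathbb R^{d'})^{\otimes j}$ with at most $D$ orthonormal rows. Given $\mathbf U_{j-1}$, let
$$\mathbf Y=(\mathbf U_{j-1}\otimes\mathbf I)(\mathbf Z_1\otimes\dots\otimes\mathbf Z_j).$$
Define $\mathbf Y'$ from the primed vectors and $\bar{\mathbf Y}$ from the $\mathbf z_i$. Then
$$\mathbf M:=\mathbb E\,\mathbf Y\mathbf Y'^\top=\mathbb E\,\bar{\mathbf Y}\bar{\mathbf Y}^\top\succeq0,\qquad\operatorname{tr}\mathbf M\le2^t .$$

Let $\hat{\mathbf M}$ be the symmetrized average of $\mathbf Y\mathbf Y'^\top$ over $N$ new observations. Since $\mathbb E[\|\mathbf Y\|^2\mid\omega]\le Dd'2^t$, we have $\mathbb E\|\hat{\mathbf M}-\mathbf M\|_F\le Dd'2^t/\sqrt N$. Let the rows of $\mathbf V_j$ be the top $D$ eigenvectors of $\hat{\mathbf M}$, or all of them if there are fewer. Set
$$\mathbf U_j=\mathbf V_j(\mathbf U_{j-1}\otimes\mathbf I),\qquad\boldsymbol\Pi=\mathbf I-\mathbf V_j^\top\mathbf V_j .$$
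Weyl's inequality and the trace bound give
$$\|\boldsymbol\Pi\mathbf M\boldsymbol\Pi\|\le2^t/D+2\|\hat{\mathbf M}-\mathbf M\| .$$

The projections $\mathbf P_j=\mathbf U_j^\top\mathbf U_j\otimes\mathbf I$ on the full tensor space decrease with $j$, and $\mathbf P_0=\mathbf I$. Write $\mathbf z_{>j}=\mathbf z_{j+1}\otimes\dots\otimes\mathbf z_t$. Applying Cauchy–Schwarz to each coordinate of $\mathbf z_{>j}$,
$$\|(\mathbf P_{j-1}-\mathbf P_j)\mathbf T\|^2=\|\mathbb E[\boldsymbol\Pi\bar{\mathbf Y}\otimes\mathbf z_{>j}]\|^2\le2^t\|\boldsymbol\Pi\mathbf M\boldsymbol\Pi\| .$$
Finally, let $\hat{\mathbf T}$ be the average of $\mathbf P_t(\mathbf Z_1\otimes\dots\otimes\mathbf Z_t)$ over $N$ new observations. By orthogonality,
$$\mathbb E\|\hat{\mathbf T}-\mathbf T\|^2\le t4^t\Big(\frac1D+\frac{2Dd'}{\sqrt N}\Big)+\frac{D2^t}N. \tag{7}$$

Let $\zeta=(\rho/8)(3/8)^t$. Choose $D$ and then $N$ so that (7) is at most $\zeta^2e^{-t}/8$. Both can be taken at most $(d2^t)^C$, because $\rho^{-2}\le t$.

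No large tensor is ever formed. We store the matrices $\mathbf V_j$ and the vector $\mathbf U_t\hat{\mathbf T}$. The map $\mathbf U_t$ is applied to a product tensor one factor at a time.

### B.3 The output

The pair $(p_j,\mathbf a_j)$ is obtained from $\mathbf T$ by three operations: contract the first $j-1$ factors with $\boldsymbol\chi(\mathbf g_1),\dots,\boldsymbol\chi(\mathbf g_{j-1})$; keep the first $d+1$ coordinates of factor $j$; and take the first coordinate of each later factor.

Draw Gaussian vectors $\mathbf g_i$ and a uniform index $j$. Apply the same operations to $\hat{\mathbf T}$ to obtain $(\hat p,\hat{\mathbf a})$, and output $\hat{\mathbf m}=\hat{\mathbf a}/\hat p$, or $0$ if $\hat p=0$. This requires $d+1$ inner products with product tensors.

Since $\mathbb E_\Gamma\boldsymbol\chi\boldsymbol\chi^\top\preceq\mathbf I$, the mean squared error of $(\hat p,\hat{\mathbf a})$ is bounded by (7). The error therefore exceeds $\zeta$ with probability at most $e^{-t}/8$. When it does not, $\hat p\ge p_j/2$ and
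$$\|\hat{\mathbf m}-\boldsymbol\mu_j\|\le\frac{\zeta+\zeta/2}{p_j/2}\le\frac\rho2 .$$
Together with (6) and $\beta\le1$, this proves the lemma. ∎

## C Proof of Proposition 1

### C.1 Estimates at a single node

Fix $\mathbf w$, $r$ and a node $v$, and write $\mathbf u=\mathbf w_v-\mathbf w$.

*Gradients.* Clearly $\mathbb E\mathbf G\mathbf G^\top\preceq\tau^2\mathbf I$. Write
$$\psi(\langle\mathbf u,\mathbf x\rangle+\varepsilon)-\psi(\varepsilon)=\vartheta\,\langle\mathbf u,\mathbf x\rangle,$$
where $\vartheta\in[0,1]$, and $\vartheta=1$ whenever $|\langle\mathbf u,\mathbf x\rangle|+|\varepsilon|\le\tau$. Assumption 2 gives $\mathbb E[\psi(\varepsilon)\mathbf x]=0$. Hence
$$\mathbb E\mathbf G=\mathbf H_v\mathbf u,\qquad0\preceq\mathbf H_v:=\mathbb E[\vartheta\mathbf x\mathbf x^\top]\preceq\mathbf I .$$
If $\|\mathbf u\|\le r$, then $\mathbb P(\vartheta<1)\le(r+\sigma)^2/\tau^2=\kappa^2/4$. Cauchy–Schwarz and the fourth moment bound then give $\mathbf H_v\succeq(\kappa/2)\mathbf I$.

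*Tests.* A squared residual minus $\sigma_v^2$ has mean between $\kappa\|\mathbf u\|^2$ and $\|\mathbf u\|^2$. Its variance is at most $(\|\mathbf u\|+2\sigma)^4$, since $\mathbb E\varepsilon^4\le16\sigma^4$. By Chebyshev's inequality, the probability $\pi_v$ that a block accepts satisfies
$$\pi_v\ge\tfrac78\ \text{ if }\|\mathbf u\|\le r,\qquad\pi_v\le\frac18\Big(\frac{1+2\sigma/\|\mathbf u\|}{1+2\sigma/r}\Big)^4\le\frac18\ \text{ if }\|\mathbf u\|\ge\frac{2r}{\sqrt\kappa}. \tag{8}$$
Suppose $m$ blocks all come from nodes in the first case of (8), or all from nodes in the second. By Hoeffding's inequality,
$$\mathbb P(\text{the majority decides wrongly})\le e^{-m/4}. \tag{9}$$

*The input vectors.* In both versions,
$$\mathbb E\mathbf X\mathbf X^\top\preceq\mathbf I/4,\qquad\text{and}\qquad\|\mathbf u-\theta\,\mathbb E\mathbf X\|\le(1-\kappa/4)r\ \text{ if }\|\mathbf u\|\le r. \tag{10}$$
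The second claim holds because $\theta\,\mathbb E\mathbf X$ equals $\mathbf H_v\mathbf u$ or $\pi_v\mathbf H_v\mathbf u$. The first is immediate in the plain version. In the screened version,
$$\theta^2\,\mathbb E\langle\mathbf X,\mathbf e\rangle^2\le\pi_v\min\{\|\mathbf u\|,\tau\}^2+\tau^2/b,$$
and $\tau^2/b\le r^2/8$. The first term is at most $4r^2/\kappa^2$. This is clear for $\|\mathbf u\|<2r/\sqrt\kappa$. Otherwise it follows from (8) and
$$\frac{1+2\sigma/\|\mathbf u\|}{1+2\sigma/r}\min\{\|\mathbf u\|,\tau\}\le\frac{(\tau+2\sigma)r}{r+2\sigma}\le\frac{2r}\kappa .$$
Since $\theta=5r/\kappa$, (10) follows.

*Least squares.* Let $s\ge\sigma$. Integrating over $\varepsilon$ first gives
$$\mathbb E\exp\Big(-\frac{(y-\langle\mathbf w,\mathbf x\rangle)^2-\varepsilon^2}{4s^2}\Big)\le\mathbb E\exp\Big(-\frac{\langle\mathbf u,\mathbf x\rangle^2}{8s^2}\Big)\le\exp\Big(-c_0\min\Big\{\frac{\|\mathbf u\|^2}{s^2},1\Big\}\Big). \tag{11}$$
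The last step uses the Paley–Zygmund bound $\mathbb P(\langle\mathbf u,\mathbf x\rangle^2\ge\kappa\|\mathbf u\|^2/2)\ge\kappa^2/4$.

We combine (11) with the following consequence of Jensen's inequality. For finitely many random variables $\xi_i$ and any random index $I$,
$$\mathbb E\xi_I\le\log\sum_i\mathbb Ee^{\xi_i}. \tag{12}$$

### C.2 The search with independent batches

Assume for now that every batch receives newly drawn data from its nodes. By (3), a non-void batch holds at least $n\log Q/(8\log B)$ samples. Every radius used exceeds $r_0/(2A)$.

In the plain version $t\le C(1+\sigma/r_0)^2\log Q$. In the screened version $t\le C\log Q$ and $b\le C(1+\sigma/r_0)^4$. The assumed bounds on $n$ therefore provide enough samples for every call to Step.

Fix a visible cluster with coefficient $\mathbf w_*$.

*One step.* Suppose $\|\mathbf w-\mathbf w_*\|\le r$, and put
$$\mathcal K=\{\mathbf m:\|\mathbf w_*-\mathbf w-\theta\mathbf m\|\le(1-\kappa/4)r\}.$$
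This ball lies within distance $\beta$ of the origin. Take $\omega$ to be the walk. The hypotheses of Lemma 2 hold by (10) and Lemma 1 iii). Since $\beta/\rho=16/\kappa$, we have $t\beta^2\le C\log Q$. Hence
$$\mathbb P\big(\|\mathrm{Step}(\mathbf w,r)-\mathbf w_*\|\le(1-\kappa/8)r\big)\ge Q^{-C}.$$

*One round.* Suppose that $\Lambda$ has a member within $r$ of $\mathbf w_*$. A chain has at most $C$ steps. If $C_1$ is large enough, a chain from that member ends within $r'=r/(2A)$ of $\mathbf w_*$ with probability at least $Q^{1-C_1}$. So some endpoint $\mathbf w^\circ$ does, except with probability $e^{-Q}$.

Condition on the endpoints, whose number is $M\le2Q^{10+C_1}$. Consider a non-void batch inside the cluster, with $m$ samples, and let $\tilde{\mathbf w}$ be its selection. Put $s=\sigma+r/2$, and apply (12) to
$$\xi_{\mathbf w}=c_0m\min\Big\{\frac{\|\mathbf w-\mathbf w_*\|^2}{s^2},1\Big\}-\frac{\mathrm{RSS}(\mathbf w)-\mathrm{RSS}(\mathbf w_*)}{4s^2}.$$
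By (11), $\mathbb Ee^{\xi_{\mathbf w}}\le1$. Also $\mathrm{RSS}(\tilde{\mathbf w})\le\mathrm{RSS}(\mathbf w^\circ)$, and $\mathbb E[\mathrm{RSS}(\mathbf w^\circ)-\mathrm{RSS}(\mathbf w_*)]\le mr'^2$. Therefore
$$\mathbb E\min\{\|\tilde{\mathbf w}-\mathbf w_*\|^2,s^2\}\le\frac1{c_0}\Big(\frac{s^2\log M}m+\frac{r'^2}4\Big)\le\frac{r'^2}{2c_0}=\frac{r^2}8,$$
where the second inequality uses the bound on $n$. Thus $\|\tilde{\mathbf w}-\mathbf w_*\|\le r/2$ with probability at least $1/2$.

Each of the $2Q^{10}$ batches therefore selects such a point with probability at least $Q^{-9}/2$. All of them fail with probability at most $e^{-Q}$. Over all rounds and visible clusters, i) fails before step 3 with probability at most $2SJe^{-Q}\le\gamma/2$.

*Step 3.* The bound on $n$ gives each non-void batch at least $100\log Q$ blocks. By (9), some point violating ii) is kept with probability at most $4Q^{20}Q^{-25}$. A point within $r_0$ of a visible coefficient passes on each batch with probability at least $Q^{-9}/2$. So some visible cluster loses its approximation with probability at most $Se^{-Q}$. These two probabilities add up to less than $\gamma/2$.

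### C.3 Actual data and cost

The algorithm uses at most $N_0$ batches, where $N_0=d^CQ^{C(1+\sigma/r_0)^2}$ in the plain version and $N_0=(dQ)^C$ in the screened version. Draw all their walks in advance. By Lemma 1 iv), the batches are disjoint except with probability $N_0^2Q^4/K$. This is at most $\gamma$ if the constant in $K_0$ is large enough. Given disjoint batches, the actual data have the law assumed in Section C.2. The total failure probability is therefore at most $2\gamma$.

For the cost, build any rooted spanning tree of $G$ by flooding, at cost $O(\Delta K)$. A uniform arc can be drawn by descending this tree according to the degree totals of the subtrees. Each batch then exchanges polynomially many scalars with the root, over at most $K+L$ edges. The contractions of Section B.2 are sequential, so they can be passed along the walk. The total cost is at most $K(nK_0)^C$. ∎

## D Proof of Theorem 1

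Condition on a successful run of Algorithm 1. Every member of $\Lambda$ is then within $2r_0/\sqrt\kappa=r_1\le\delta/8$ of a true coefficient. Members near the same coefficient are at most $\delta/4$ apart, and members near different coefficients are at least $3\delta/4$ apart.

After thinning, $|\Lambda|\le S$. Each visible cluster has exactly one *representative* within $r_1$ of its coefficient. All other members are at distance at least $7\delta/8\ge2r_1/\sqrt\kappa$ from that coefficient. Hence (9) applies to every test on nodes of a visible cluster.

The lists have two properties.

1. If $W$ has length $j$, then $|\Lambda(W)|\le B^{8j}$. For $j<L$ this follows from (4), since each extension contributes at most one member. For $j=L$ it follows from $S\le B^L$.
2. The list $\Lambda(W)$ does not depend on the second-half samples at $V(W)$. This follows by downward induction on $j$. The list is built from tests on $V(W')\setminus V(W)$ and from lists $\Lambda(W')$ with $V(W')\supseteq V(W)$.

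Each node has $\nu\ge256\log B$ blocks. Let $v$ be a regular node of degree at most $B$, and let $W_j$ be the prefixes of its walk from Lemma 1 i). Then
$$|V(W_{4j})\setminus V(W_j)|\ge(2j+1)-(j+1)=j .$$
These nodes belong to the cluster of $v$, and their samples are independent of $\Lambda(W_{4j})$ by property 2. By (9) and property 1, some member of $\Lambda(W_{4j})$ is tested wrongly on them with probability at most
$$B^{32j}e^{-j\nu/4}\le B^{-32j}.$$

If this happens at no level, the representative of the cluster of $v$ is passed from $\Lambda(W_L)$ down to $\Lambda(W_1)$. The union formed by $v$ has at most $B^2\cdot B^8$ members and is independent of the samples at $v$. The final tests therefore err with probability at most $B^{10}e^{-\nu/4}$. In total, $v$ fails to output its representative with probability at most $1/B\le\gamma$.

At most $6\gamma K$ nodes are not regular, and at most $\gamma K$ have degree above $B$. Algorithm 1 fails with probability at most $2\gamma$. The expected fraction of incorrect nodes is thus at most $10\gamma$.

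Correct nodes in the same cluster have outputs at most $\delta/4$ apart, so their outputs coincide by the thinning. Correct nodes in different clusters have outputs at least $3\delta/4$ apart.

By (4), steps 2–4 involve at most $2KQ^9$ walks. Each requires polynomially many operations and messages along at most $L$ edges. This gives the cost bound. ∎

## E Proof of Theorem 2

The phases use at most $C\eta^{-1}\log B$ samples per node. For an assignment $\mathbf b=(\mathbf b_v)_{v\in V}$, put
$$\phi_v(\mathbf w)=\min\{\|\mathbf w-\mathbf w_v\|^2/\sigma^2,1\},\qquad\Phi(\mathbf b)=\sum_v\phi_v(\mathbf b_v).$$
Condition on a successful run of Algorithm 1 and on the phases before phase $i$. Let $\mathbf b$ and $\mathbf b^+$ be the assignments before and after phase $i$, and let $m$ be the number of pairs accepted in it.

*The loss.* Define
$$Y_v(\mathbf w)=D_v(\mathbf w)-\frac{\mathrm{RSS}_v(\mathbf w_v)}{4\sigma^2},\qquad Y(\mathbf b)=\sum_vY_v(\mathbf b_v).$$
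Treat the two terms of the minimum in $D_v$ separately. Using (11), $\mathbb Ee^{\varepsilon^2/(4\sigma^2)}\le\sqrt2$ and $c_0\le1/2$, we get, for each fixed $\mathbf w$,
$$\mathbb EY_v(\mathbf w)\le n_i\phi_v(\mathbf w),\qquad\mathbb Ee^{-Y_v(\mathbf w)}\le e^{-c_0n_i\phi_v(\mathbf w)}+e^{-n_i/2}\le2e^{-c_0n_i\phi_v(\mathbf w)}. \tag{13}$$

*Description length.* For each accepted pair $(W,\mathbf w)$, record the subset of $V(W)$ whose last change in this phase was made by that pair. The resulting set of $m$ triples determines $\mathbf b^+$ from $\mathbf b$. The number of possible triples is at most
$$\Delta KQ^8\cdot2Q^{10}\cdot2^{L+1}\le KQ^{22}=Ke^h .$$
For a set $I$ of triples with disjoint subsets, let $\mathbf b^I$ be the assignment it determines, and put
$$\xi_I=c_0n_i\Phi(\mathbf b^I)-Y(\mathbf b^I)-h|I| .$$
By (13) and independence across nodes,
$$\sum_I\mathbb Ee^{\xi_I}\le2^K(1+e^{-h})^{Ke^h}\le e^{2K}.$$
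Hence (12) gives
$$c_0n_i\,\mathbb E\Phi(\mathbf b^+)\le\mathbb EY(\mathbf b^+)+h\,\mathbb Em+2K. \tag{14}$$

*Few pairs are accepted.* Each acceptance lowers the loss by more than $\lambda$, so $Y(\mathbf b^+)\le Y(\mathbf b)-\lambda m$. Insert this into (14), drop the nonnegative left side, and use (13). Since $\lambda-h=4h/c_0$,
$$h\,\mathbb Em\le\tfrac{c_0}4\big(n_i\Phi(\mathbf b)+2K\big). \tag{15}$$

*The final loss is small.* For each visible cluster, fix a member of $\Lambda$ within $r_0$ of its coefficient. Let $\mathbf b^\circ$ take these values on the walks of Lemma 1 ii), and agree with $\mathbf b$ elsewhere. Then $\Phi(\mathbf b^\circ)\le7\eta K$.

Just after a pair is scanned, the sum in its acceptance rule is at most $\lambda$. This remains true, because the loss at each node never increases during the scan. Summing over the covering walks gives $Y(\mathbf b^+)\le Y(\mathbf b^\circ)+3\lambda K/L$. By (3), $\lambda/L\le C\log B$. Hence
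$$\mathbb EY(\mathbf b^+)\le7\eta n_iK+CK\log B. \tag{16}$$

*Conclusion.* Combining (14), (15) and (16), and using $\eta\le2^{1-i}$,
$$\mathbb E\Phi(\mathbf b^+)\le\tfrac14\Phi(\mathbf b)+CK\Big(\eta+\frac{\log B}{n_i}\Big)\le\tfrac14\Phi(\mathbf b)+CK2^{-i}.$$
Initially $\Phi\le K$. By induction, its expectation after phase $i$ is at most $CK2^{-i}$, and after the last phase it is at most $C\eta K$. Failure of Algorithm 1 adds at most $2\eta K$. This proves (5).

To carry out a scan, a token tours the spanning tree of $G$, and its holder processes the walks that start there. There are at most $KQ^{22}$ pairs, each of polynomial cost. Together with Proposition 1, this gives the cost bound. ∎

## F Proof of Theorem 3

Take $k$ disjoint paths with $K/(2k)$ nodes each. For every position $i$, add $k$ *free* nodes and join each of them to the $i$-th node of every path. The graph is connected, and its degrees lie between $k$ and $k+2$.

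Give path $s$ the coefficient $(\delta/\sqrt2)\mathbf e_s$, where $\mathbf e_s$ is the $s$-th coordinate vector. Assign the free nodes to the $k$ clusters independently and uniformly. Every resulting cluster is connected, and it remains connected if edges are added. This covers the complete graph as well.

The data at other nodes are independent of the label of a free node. An estimate with error below $\delta/2$ identifies that label. Let $p$ be the Bayes error for guessing it. Half of the nodes are free, so the hypothesis of i) gives $p\le2\gamma\le1/8$.

*Gaussian data.* Let $\mathbf x\sim\mathcal N(0,\mathbf I/2)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$. The divergence between the data laws of two labels is $n\delta^2/(4\sigma^2)$. By convexity, this bounds both divergences between the joint law of label and data and the product of its marginals.

The Bayes guess is right with probability $1-p$ under the joint law and $1/k$ under the product law. If $p\le1/4$, adding the two data processing inequalities gives
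$$\frac{n\delta^2}{2\sigma^2}\ge\Big(1-p-\frac1k\Big)\log\frac{(k-1)(1-p)}p\ge\frac18\log\frac kp. \tag{17}$$
In i), this gives $n\ge c(\sigma^2/\delta^2)\log(k/\gamma)$.

*Noiseless data.* Let $\mathbf x$ be uniform on $\{\pm1/\sqrt2\}^k$ and let $\varepsilon=0$. The posterior is uniform over the labels whose column of the design matrix equals the true column. Hence
$$p\ge\tfrac12\big(1-(1-2^{-n})^{k-1}\big).$$
For $p\le1/8$, this implies $(k-1)2^{-n}\le3p$. Thus $2^n\ge k/(12\gamma)$, and $n\ge c\log(k/\gamma)$.

Both models satisfy Assumption 2 with $\kappa=1/2$, which proves i).

For ii), use the Gaussian model with $\delta^2=\sigma^2\min\{1,(\log k)/(4n)\}$. Then (17) cannot hold, so $p>1/4$. Every free node has error at least $\delta/2$ with probability above $1/4$. The left side of (5), averaged over the assignments, is therefore at least $\delta^2/32$. ∎
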